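# The exact penalty threshold of the partial symmetric regularized ADMM with dual step sizes at most one for non-convex split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the partial symmetric regularized alternating direction method of multipliers for finding $x\in C$ with $Ax\in Q$, where $C$ is closed and convex, $Q$ is closed, and $A$ has full row rank. For all dual step sizes $\gamma,s\le1$ with $0<\gamma+s<2$, we compute the exact worst-case penalty threshold $\beta^*$ in terms of the smallest singular value of $A$ and the smallest eigenvalue of the proximal matrix. If $\beta>\beta^*$, the residuals are square summable and all cluster points are critical, with no boundedness assumption. If $\beta<\beta^*$, the method cycles on a solvable problem of dimension at most three. For affine $C$ we find the exact parameter region, up to one boundary surface, for arbitrary step sizes. An example shows that this criterion can fail for general convex $C$ when $s>1$. Under our parameter conditions, $(Ax^k,y^k,\lambda^k)$ converges if both sets are semi-algebraic and one is bounded. It converges linearly if $C$ is a polyhedron and $Q$ is a finite union of polyhedra.

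**Keywords:** non-convex split feasibility problems; symmetric ADMM; penalty threshold; KL property; convergence rate

**Mathematics Subject Classification:** 47J25, 65K05, 90C26

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$ and non-empty closed sets $C\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^m$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for

$$x\in C\quad\text{with}\quad Ax\in Q.\tag{1.1}$$

In this paper $C$ is convex, while $Q$ need not be. Among the models proposed for this setting by Gibali et al. [2] is

$$\min\ d_C^2(x)+\delta_Q(y)\quad\text{s.t.}\quad Ax=y.\tag{1.2}$$

Building on Jian et al. [3], Zhao, Li, Pan and Tan [4] applied to (1.2) a partial symmetric regularized alternating direction method of multipliers (PSRADMM). It has a penalty $\beta$, a proximal matrix $G$, and two multiplier updates with step sizes $\gamma$ and $s$. Their convergence theorems assume bounded iterates and sufficiently large $\beta$ and $G$. Their parameter conditions involve $A$ only through $\|A\|$, which is not enough in general (see Remark 3).

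Related methods have received much attention. Wu et al. [5] and Jia et al. [6] analyzed bounded sequences of the non-convex symmetric ADMM. Bai et al. [7] treated an accelerated variant whose two relaxation parameters have sum in $(0,1)$. Gonçalves et al. [8] allowed a single dual step size in $(0,2)$. Recently, Lin et al. [9] handled two nonsmooth prox-regular blocks under a subtransversality condition. These works give sufficient conditions on the penalty.

The closest sharp result known to us is due to Themelis and Patrinos [10]. It corresponds to $s=1$ and $G=0$, where the method is a relaxed Douglas–Rachford splitting. For $|\gamma|<1$ and a convex term with $L$-Lipschitz gradient, it gives the condition $\beta>L$.

Here we determine the threshold with both step sizes and the proximal term present. Let $A$ have full row rank and smallest singular value $\sigma$, and put

$$L=\frac2{\sigma^2},\qquad \eta=\lambda_{\min}(G)\ge0,\qquad\theta=\gamma+s.$$

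For $\gamma,s\le1$ and $0<\theta<2$, the threshold is

$$\boxed{\ \beta^*=\frac{4L^2}{\theta(L+\eta)+\sqrt{\theta^2(L+\eta)^2+8(\theta-2\gamma s)L^2}}\ }\tag{1.3}$$

Theorem 1 proves global subsequential convergence for $\beta>\beta^*$, and Theorem 4 gives a cycle for every $\beta<\beta^*$. The same theorems treat arbitrary step sizes when $C$ is affine.

The main tool is an energy function that compares the current iterate with all earlier ones, using geometric weights. The idea of such weighted comparisons comes from Zames–Falb multipliers [11, 12]. Our contribution is an explicit choice of weights that reaches (1.3).

Section 2 collects the tools we need. Section 3 states the algorithm and proves convergence, and Section 4 gives rates. Section 5 contains the examples that establish sharpness.

## 2. Preliminaries

We write $d_C$ for the distance to $C$, $\delta_Q$ for the indicator function of $Q$, $\partial$ for the limiting subdifferential, and $\|y\|_G^2=y^TGy$. The letter $c$ denotes positive constants that do not depend on the iteration index and may change from line to line.

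**Definition 1.** [13] A proper lower semi-continuous function $F$ has the KL property at $y^*\in\operatorname{dom}\partial F$ if there are a neighborhood $\mathcal U$ of $y^*$, a number $t_0>0$, and a continuous concave function $\psi$ on $[0,t_0)$ with $\psi(0)=0$ and a positive continuous derivative on $(0,t_0)$, such that

$$\psi'(F(y)-F(y^*))\,d(0,\partial F(y))\ge1$$

whenever $y\in\mathcal U$ and $0<F(y)-F(y^*)<t_0$. If $\psi(t)=ct^{1-\chi}$, then $\chi$ is called a KL exponent.

Proper lower semi-continuous semi-algebraic functions have this property [13].

**Lemma 1.** [14, Theorem 2.1.5] If $\varphi$ is convex with $\ell$-Lipschitz gradient, then

$$\frac1{2\ell}\|\nabla\varphi(v')-\nabla\varphi(v)\|^2\le\varphi(v')-\varphi(v)-\langle\nabla\varphi(v),v'-v\rangle\le\frac\ell2\|v'-v\|^2 .$$

**Lemma 2.** [15] For a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the norm of the constraint violation at that point.

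As in [10], we eliminate $x$ by means of an image function.

**Lemma 3.** Let $A$ have full row rank and let $B=(AA^T)^{-1}$. Then

$$f(v):=\inf\{d_C^2(x):Ax=v\}=\inf_{x\in C}\|v-Ax\|_B^2$$

is non-negative and convex, and its gradient is $L$-Lipschitz.

*Proof.* The equality follows from $\min\{\|z\|^2:Az=b\}=\|b\|_B^2$. Thus $f$ is the squared $B$-distance to the closure of $AC$, and $\nabla f=2B(I-\Pi)$, where $\Pi$ is the corresponding projection. The map $I-\Pi$ is nonexpansive in the $B$-norm, so $\nabla f$ has Lipschitz constant $2\|B\|=L$. □

**Lemma 4.** Let $a_0,a_1,a_2\ge0$, $b_0^2\le a_0a_1$ and $b_2^2\le a_1a_2$. Then there is $b\in\mathbb R$ such that

$$a_0\|z_0\|^2+a_1\|z_1\|^2+a_2\|z_2\|^2+2b_0\langle z_0,z_1\rangle+2b_2\langle z_1,z_2\rangle+2b\langle z_0,z_2\rangle$$

is positive semidefinite. It is positive definite if $b_0^2<a_0a_1$ and $b_2^2<a_1a_2$.

*Proof.* If $a_1=0$, take $b=0$. Otherwise take $b=b_0b_2/a_1$. The form then equals

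$$a_1\Big\|z_1+\frac{b_0z_0+b_2z_2}{a_1}\Big\|^2+\Big(a_0-\frac{b_0^2}{a_1}\Big)\|z_0\|^2+\Big(a_2-\frac{b_2^2}{a_1}\Big)\|z_2\|^2.\qquad\square$$

For a sequence $\{\xi^k\}$, put $\bar\xi=(\xi^{k+1}+\xi^k)/2$ and $\dot\xi=(\xi^{k+1}-\xi^k)/2$. Then

$$\begin{gathered}4\langle\bar\xi,\dot\xi\rangle=\|\xi^{k+1}\|^2-\|\xi^k\|^2,\\ 2\langle\bar\xi,\dot\zeta\rangle+2\langle\dot\xi,\bar\zeta\rangle=\langle\xi^{k+1},\zeta^{k+1}\rangle-\langle\xi^k,\zeta^k\rangle.\end{gathered}\tag{2.1}$$

The symbol $\equiv$ means equality up to a fixed linear combination of these telescoping expressions.

## 3. Non-convex split feasibility problems

For $\omega=(x,y,\lambda)$, the augmented Lagrangian of (1.2) is

$$L_\beta(\omega)=d_C^2(x)+\delta_Q(y)-\langle\lambda,Ax-y\rangle+\frac\beta2\|Ax-y\|^2 .$$

Its critical points are characterized by $-\lambda\in\partial\delta_Q(y)$, $\nabla d_C^2(x)=A^T\lambda$ and $Ax=y$.

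**Algorithm 1.** (PSRADMM [4]) Choose $\omega^0$, $\beta>0$, $\gamma,s\in\mathbb R$ and a symmetric $m\times m$ matrix $G\succeq0$. Iterate

$$\begin{cases}y^{k+1}\in\arg\min_y\ \{L_\beta(x^k,y,\lambda^k)+\frac12\|y-y^k\|_G^2\},\\ \lambda^{k+\frac12}=\lambda^k-\gamma\beta(Ax^k-y^{k+1}),\\ x^{k+1}\in\arg\min_x\ L_\beta(x,y^{k+1},\lambda^{k+\frac12}),\\ \lambda^{k+1}=\lambda^{k+\frac12}-s\beta(Ax^{k+1}-y^{k+1}).\end{cases}$$

Our convergence results apply to every sequence satisfying these relations. The $y$-subproblem is always solvable. For $A$ of full row rank, the $x$-subproblem is solvable whenever $AC$ is closed, for example when $C$ is bounded or polyhedral, or $A$ is invertible.

Put $\ell=L/\beta$, $g=\eta/\beta$, $\kappa=2+\gamma-s$, and

$$\begin{aligned}N(a)&=\theta(1+g-a)-2(a-s)(a-\gamma)\\&=\theta(1+g)-2\gamma s+\theta a-2a^2,\\ M(a)&=(2-\theta+2a)(1+g-a)+2(a-s)(a-\gamma)\\&=(2-\theta)(1+g)+2\gamma s+(2g-\theta)a.\end{aligned}$$

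If $0<\theta<2$, then $N(0)\ge\theta-2\gamma s\ge\theta-\theta^2/2>0$. In that case $N$ has a unique positive root $h$, and

$$\beta>\beta^*\iff N(\ell)>0\iff\ell<h .$$

The same equivalences hold with all three inequalities reversed.

**Assumption 1.** The matrix $A$ has full row rank, $0<\theta<2$, and at least one of the following holds.

(a) $\gamma\le1$, $s\le1$ and $\beta>\beta^*$.

(b) $C$ is an affine subspace, and

$$M(0)>0,\qquad M(\ell)>0,\qquad N(\ell)>0.\tag{3.1}$$

(c) For some $\mu\ge0$,

$$\ell(\mu^2\theta^2+2N(0))<(1+2\mu)\theta N(0),\qquad\ell(2+\mu\kappa)^2<(1+2\mu)(2-\theta+2\ell)M(0).$$

**Remark 1.** Conditions (a) and (b) are shown to be sharp in Section 5. Condition (c) is a sufficient condition, included to cover general $C$ with a step size above one.

For orthogonal $A$ and the values $\gamma=s=5/6$ used in the experiments of [4], Assumption 1 of that paper requires $\beta>9.3$ and $\eta>2\beta/15$. Condition (a) holds for every $G\succeq0$ as soon as $\beta>24/(5+3\sqrt5)\approx2.05$. For $s=1$ and $G=0$, formula (1.3) gives $\beta^*=L$, in agreement with [10].

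Let $\varphi=f/\beta$, whose gradient is $\ell$-Lipschitz, and set

$$v^k=Ax^k,\qquad p^k=\nabla\varphi(v^k),\qquad r^k=v^k-y^k,\qquad d^k=y^{k+1}-y^k .$$

When $k$ is fixed we omit it and write

$$e=v^{k+1}-v^k,\qquad q=p^{k+1}-p^k,\qquad w=r^{k+1}-r^k=e-d.$$

**Lemma 5.** If $A$ has full row rank, then for $k\ge1$,

$$d_C^2(x^k)=f(v^k),\qquad\nabla d_C^2(x^k)=\beta A^Tp^k,\qquad\lambda^k=\beta\big(p^k+(1-s)r^k\big),\tag{3.2}$$

$$w=\gamma d-\theta r-q,\qquad\langle p-sr,d\rangle+\frac{1+g}2\|d\|^2\le0.\tag{3.3}$$

*Proof.* Minimize the $x$-subproblem first over $\{x:Ax=v\}$ and then over $v$. This gives $d_C^2(x^k)=f(v^k)$ and $\beta p^k=\lambda^{k-\frac12}-\beta r^k$. The optimality condition for $x^k$ and the last multiplier update now give (3.2).

Consequently,

$$p^{k+1}+r^{k+1}=\lambda^{k+\frac12}/\beta=p+(1-s)r-\gamma(r-d),$$

which is the equality in (3.3). The inequality follows by comparing $y^{k+1}$ with $y^k\in Q$ in the $y$-subproblem. □

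Call any sequence $\{(y^k,v^k)\}_{k\ge1}$ satisfying (3.3) *admissible*. For such a sequence, $\langle e,q\rangle\ge0$ and $e+q=(1+\gamma)d-\theta r$. Hence

$$\|e\|+\|q\|+\|w\|\le c(\|r\|+\|d\|).\tag{3.4}$$

Define

$$E_k=\varphi(v^k)-\langle p^k,r^k\rangle,\qquad W=\langle q,d\rangle-\langle q-sd,r\rangle-\frac{1+g}2\|d\|^2 .$$

Expanding $E_{k+1}-E_k$ and using the inequality in (3.3), we get

$$E_{k+1}-E_k\le W-\big[\varphi(v^k)-\varphi(v^{k+1})+\langle p^{k+1},e\rangle\big].\tag{3.5}$$

The next lemma deals with a single curvature $a$.

**Lemma 6.** Let $0<\theta<2$, $a\ge0$, $N(a)>0$ and $M(a)>0$, and put

$$W_a=-\frac{1+g-a}2\|d\|^2-(a-s)\langle d,r\rangle.$$

There are $c_a\in\mathbb R$ and $\varepsilon>0$ such that all vectors $r,d,w$ with $(1+a)w=(\gamma-a)d-\theta r$ satisfy

$$W_a+c_a(\|r+w\|^2-\|r\|^2)\le-\varepsilon(\|r\|^2+\|d\|^2).$$

*Proof.* Write $r=\bar r-\dot r$ and $w=2\dot r$. Then $(\gamma-a)d=\theta\bar r+(2-\theta+2a)\dot r$, and

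$$-2(\gamma-a)^2W_a\equiv\theta N(a)\|\bar r\|^2+(2-\theta+2a)M(a)\|\dot r\|^2 .$$

This proves the claim if $a\ne\gamma$. If $a=\gamma$, then $1+g-a=N(a)/\theta>0$, and $r+w=(1-\frac\theta{1+a})r$ with a factor of modulus less than one. Any sufficiently large $c_a$ then works. □

We turn to case (a), where $\gamma,s\in(-1,1]$ and $0<\kappa<4$. Since $N(s)\ge0$ and $N(\gamma)\ge0$, we have $h\ge\max\{\gamma,s\}$. Put

$$X=h-s\ge0,\qquad Y=h-\gamma\ge0,\qquad S=X+Y=\frac{N(0)}h>0,\qquad\nu=\frac\theta{1+\gamma}\in(0,1],$$

$$H=X+hS,\qquad K=H-Y,\qquad Z=(1+h)(2+S).$$

The equation $N(h)=0$ and the relation $\kappa=2+X-Y$ give, respectively,

$$\theta(1+g)=\theta h+2XY,\qquad XZ=\kappa H+(hS-2s)Y.\tag{3.6}$$

Consider the quadratics

$$P_-(t)=(K-t)^2-\frac{SXYZ}h,\qquad P_+(t)=(K+t)^2-\frac{SXYZ}h-\frac{4\gamma XZ}{\kappa h}\,t .$$

The following lemma supplies the weights of the energy function.

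**Lemma 7.** Under Assumption 1(a), there are $t_1,t_2\ge0$ such that $P_-(t_1-t_2)\le0$, $P_+(t_1+t_2)\le0$, and

$$\begin{aligned}m_1&:=(1+\gamma)(S+\theta)-t_1-t_2-\nu(1+\nu)t_1>0,\\ m_2&:=(1+\gamma)S-t_1-t_2-\nu(1+\nu)t_2\ge0.\end{aligned}$$

If $XY=0$, then $h=1$ and one can take $t_1=(1+\gamma)X$ and $t_2=0$.

*Proof.* Let

$$J=\gamma-s+\gamma S,\qquad J'=(1+\gamma)X+(1-s)Y=J+(2-\theta)Y.$$

From $K=J+SY$, $hJ=\gamma H-sY$ and (3.6), we obtain

$$P_-(0)=P_+(0)=J^2-(2-\theta)SYH/h\le J^2-(2-\theta)S^2Y.\tag{3.7}$$

Next, $J'=S+h(X-Y)$ and $K+J'=2(1+h)X$. Substituting $\gamma=h-Y$ and $\theta=2h-S$ and comparing powers of $h$ shows that

$$(2+S)(\kappa SY+4\gamma J')-4\kappa h(1+h)X=\theta(2-\theta)(4-\kappa)Y.$$

Therefore

$$P_+(J')=-\frac{(1+h)\theta(2-\theta)(4-\kappa)XY}{\kappa h}\le0.\tag{3.8}$$

*Case 1: $\nu X<1+s$.* Take $t_1=(1+\gamma)X$ and $t_2=(1-s)Y$. Then $t_1+t_2=J'$, so (3.8) applies. Also $t_1-t_2=K-2XY$, and

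$$P_-(t_1-t_2)=XY(4XY-SZ/h)\le0,$$

because $4XY\le S^2\le SZ/h$. Finally, $m_1=\theta(1+s-\nu X)>0$ and $m_2=(1+\gamma)\nu^3Y\ge0$.

If $XY=0$, then $h=1+g$ by (3.6), and $h\in\{\gamma,s\}$, so $h=1$. Either $X=0$ and $s=1$, or $Y=0$ and $\nu X=(1+s)(1-s)/2$. Both possibilities fall under Case 1 and give $t_2=0$.

*Case 2: $\nu X\ge1+s$ and $J\le0$.* Take $t_1=t_2=0$, so that $m_1,m_2>0$. If $\gamma>s$, then $\gamma>0$ and $J>0$. Hence $\gamma\le s$, and it follows that $s>0$, $Y\ge X>1$ and $S>2$.

If $\gamma\ge0$, then

$$|J|\le s-\gamma\le2-\theta\le S\sqrt{(2-\theta)Y}.$$

If $\gamma<0$, then $2-\theta$ and $Y=X+s-\gamma$ are both at least $1-\gamma$, so

$$|J|=s-\gamma-\gamma S\le(1-\gamma)S\le S\sqrt{(2-\theta)Y}.$$

In both cases (3.7) gives $P_\pm(0)\le0$.

*Case 3: $\nu X\ge1+s$ and $J>0$.* Here $\gamma>0$. Take

$$t_2=\min\{Y,\tfrac12\max\{J-1,0\}\},\qquad t_1=J-t_2 .$$

Since $P_+$ is monic and $P_+(0)\le J^2$, the function $P_+(t)/t$ is non-decreasing for $t\ge J$. Thus $J\le J'$ and (3.8) imply $P_+(J)\le0$.

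By (3.7) and $K=J+SY$,

$$P_-(J-2t_2)\le4t_2^2-2SY(J-2t_2).$$

The right side is non-positive if $t_2=0$. If $t_2>0$, then $J-2t_2\ge1$ and $2t_2\le2Y$. Moreover $2t_2\le S$, since $2Y\le S$ when $\gamma\ge s$ and $J\le S$ when $\gamma<s$. So the right side is again non-positive.

From $(1+\gamma)S-J=2Y$ and $\nu(1+\nu)\le2$, we get $m_2\ge0$ and

$$m_1\ge\nu(1+\nu)\Big[\frac{(1+\gamma)^2}{1+\nu}+Y-t_1\Big].$$

Let $j=(1+\gamma)(\gamma-s)=2\gamma(1+\gamma)-\nu(1+\gamma)^2$. Then $J=j+2\gamma Y\le j+2Y$. Since $t_1\le\max\{J-Y,(J+1)/2\}$ and $0<\gamma\le1$,

$$t_1-Y\le\max\Big\{j,\frac{j+1}2\Big\}\le(1+\gamma)^2\max\Big\{1-\nu,\frac34-\frac\nu2\Big\}<\frac{(1+\gamma)^2}{1+\nu}.$$

Hence $m_1>0$. □

We now introduce the memory terms, still in case (a). Let $z^k=hv^k-p^k$ and $u=z^{k+1}-z^k=he-q$, and define

$$I(j,k)=\varphi(v^j)-\varphi(v^k)-\langle p^k,v^j-v^k\rangle-\frac1{2h}\|p^j-p^k\|^2 .$$

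These numbers are non-negative by Lemma 1. With $I=I(k,k+1)$ and $I'=I(k+1,k)$, we have

$$I\ge\Big(\frac1{2\ell}-\frac1{2h}\Big)\|q\|^2,\qquad I+I'=\frac{\langle q,u\rangle}h,\tag{3.9}$$

and direct expansion gives

$$\begin{aligned}I(j,k+1)&=I(j,k)+I+\langle q,z^k-z^j\rangle/h,\\ I(k+1,j)&=I(k,j)+I'+\langle p^k-p^j,u\rangle/h.\end{aligned}\tag{3.10}$$

Define probability weights on $\{1,\dots,k\}$ by $\pi^1_1=1$ and $\pi^{k+1}=(1-\nu)\pi^k+\nu\mathbf 1_{\{k\}}$. Set

$$D_k=\sum_j\pi_j^kI(j,k),\qquad D_k'=\sum_j\pi_j^kI(k,j),$$

$$\xi^k=\sum_j\pi_j^k\frac{v^k-v^j}{1+\gamma},\qquad\zeta^k=\sum_j\pi_j^k\frac{z^k-z^j}{1+\gamma},\qquad\tau^k=r^k-\zeta^k+Y\xi^k .$$

Since $(1+\gamma)(1-\nu)=1-s$,

$$\begin{aligned}e&=(1+\gamma)\xi^{k+1}-(1-s)\xi^k=\theta\bar\xi+\kappa\dot\xi,\\ u&=(1+\gamma)\zeta^{k+1}-(1-s)\zeta^k=\theta\bar\zeta+\kappa\dot\zeta.\end{aligned}\tag{3.11}$$

The equality in (3.3) reads $(1+\gamma)r^{k+1}-(1-s)r^k=u-Ye$. Therefore

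$$\tau^{k+1}=(1-\nu)\tau^k,\qquad w=2(\dot\zeta-Y\dot\xi)-\nu\tau^k.\tag{3.12}$$

**Lemma 8.** Under Assumption 1(a), there are a quadratic form $\mathcal Q$ and $\varepsilon_1>0$ such that

$$U_k=\theta E_k+\frac\nu{1+\gamma}(t_1D_k+t_2D_k')+\mathcal Q(\xi^k,\zeta^k)$$

satisfies, along every admissible sequence,

$$U_{k+1}-U_k\le-\varepsilon_1\|q\|^2+c\|\tau\|(\|r\|+\|d\|+\|\tau\|).$$

*Proof.* By (3.10), $D_{k+1}=(1-\nu)\Sigma+\nu I$, where

$$\Sigma=\sum_j\pi^k_jI(j,k+1)=D_k+I+\frac{1+\gamma}h\langle q,\zeta\rangle\ge0.\tag{3.13}$$

The same formulas hold for $D'$, with $I'$ in place of $I$ and $\langle h\xi-\zeta,u\rangle$ in place of $\langle q,\zeta\rangle$. Since $(1-\nu)\Sigma\le\Sigma$, we obtain

$$\begin{aligned}D_{k+1}-D_k&\le(1+\nu)I+\tfrac{1+\gamma}h\langle q,\zeta\rangle,\\ D'_{k+1}-D'_k&\le(1+\nu)I'+\tfrac{1+\gamma}h\langle h\xi-\zeta,u\rangle .\end{aligned}$$

By (3.11),

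$$\theta\zeta=u-2(1+\gamma)\dot\zeta,\qquad\theta(h\xi-\zeta)=q-2(1+\gamma)(h\dot\xi-\dot\zeta).$$

Combine these relations with (3.5) and (3.9). The increment of $U_k-\mathcal Q(\xi^k,\zeta^k)$ is then at most

$$\Phi-\frac{m_1I+m_2I'}{1+\gamma},\tag{3.14}$$

where

$$\Phi=\theta W-\frac\theta{2h}\|q\|^2+\frac Sh\langle q,u\rangle-\frac{2t_1}h\langle q,\dot\zeta\rangle-\frac{2t_2}h\langle h\dot\xi-\dot\zeta,u\rangle .$$

Substitute $d=e-w$, $q=he-u$ and $\theta r=u-Ye-(1+\gamma)w$, and use (3.6). The first three terms of $\Phi$ become

$$H\langle e,w\rangle+\Big(s-\frac{hS}2\Big)\|w\|^2-\langle u,w\rangle-\frac S{2h}\|u\|^2 .$$

In this expression replace $w$ by $\tilde w=2(\dot\zeta-Y\dot\xi)$, and let $\tilde\Phi$ be the resulting value of $\Phi$. By (3.4) and (3.12),

$$|\Phi-\tilde\Phi|\le c\|\tau\|(\|r\|+\|d\|+\|\tau\|).\tag{3.15}$$

From (2.1) and (3.11),

$$\begin{aligned}\langle e,\tilde w\rangle&\equiv-2\theta\langle\bar\zeta,\dot\xi\rangle+2\kappa\langle\dot\xi,\dot\zeta\rangle-2\kappa Y\|\dot\xi\|^2,\\ \langle u,\tilde w\rangle&\equiv-2\theta Y\langle\bar\zeta,\dot\xi\rangle-2\kappa Y\langle\dot\xi,\dot\zeta\rangle+2\kappa\|\dot\zeta\|^2,\\ \langle q,\dot\zeta\rangle&\equiv-h\theta\langle\bar\zeta,\dot\xi\rangle+h\kappa\langle\dot\xi,\dot\zeta\rangle-\kappa\|\dot\zeta\|^2,\\ \langle h\dot\xi-\dot\zeta,u\rangle&\equiv h\theta\langle\bar\zeta,\dot\xi\rangle+h\kappa\langle\dot\xi,\dot\zeta\rangle-\kappa\|\dot\zeta\|^2,\\ \|u\|^2&\equiv\theta^2\|\bar\zeta\|^2+\kappa^2\|\dot\zeta\|^2 .\end{aligned}$$

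Put $t=t_1+t_2$. Collecting terms with the help of (3.6) gives

$$-\tilde\Phi\equiv a_0\|\bar\zeta\|^2+a_1\|\dot\xi\|^2+a_2\|\dot\zeta\|^2+2b_0\langle\bar\zeta,\dot\xi\rangle+2b_2\langle\dot\xi,\dot\zeta\rangle,$$

where

$$a_0=\frac{S\theta^2}{2h},\qquad a_1=2XYZ,\qquad a_2=2hS-4s+2\kappa+\frac{S\kappa^2}{2h}-\frac{2\kappa t}h,$$

$$b_0=\theta(K-t_1+t_2),\qquad b_2=\kappa(K+t)-2XZ .$$

By (3.6), $Y(2hS-4s+2\kappa)=2XZ-2\kappa K$. Hence Lemma 7 yields

$$b_0^2-a_0a_1=\theta^2P_-(t_1-t_2)\le0,\qquad b_2^2-a_1a_2=\kappa^2P_+(t)\le0 .$$

If $XY>0$, this forces $a_2\ge0$. If $XY=0$, the weights in Lemma 7 give $a_2=S\kappa^2/2$ for $X=0$ and $a_2=X(2-X)^2/2$ for $Y=0$. So Lemma 4 applies in all cases.

The term $\langle\bar\zeta,\dot\zeta\rangle$ supplied by that lemma also telescopes. Thus there is a quadratic form $\mathcal Q$ with

$$\tilde\Phi+\mathcal Q(\xi^{k+1},\zeta^{k+1})-\mathcal Q(\xi^k,\zeta^k)\le0 .$$

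The claim follows from (3.14), (3.15) and (3.9), because $m_1>0$, $m_2\ge0$ and $\ell<h$. □

We can now prove the descent estimate in all three cases.

**Lemma 9.** Under Assumption 1, every admissible sequence admits numbers $V_k$ and $R_k\ge0$ with the following properties. If $T_k=(\|r^k\|^2+\|d^k\|^2+R_k)^{1/2}$, then for some $\varepsilon>0$ and all $k\ge1$,

$$V_{k+1}\le V_k-\varepsilon T_k^2,\qquad0\le V_{k+1}-\varphi(y^{k+1})\le cT_k^2.\tag{3.16}$$

*Proof.* We first construct $V_k$ and $R_k$ so that the first inequality holds. They will depend only on terms of index at most $k$.

*Case (a).* Here $N(0)>0$ and $M(0)\ge(1-\gamma)(1-s)+1+\gamma s>0$. Let $V^0_k=E_k+c_0\|r^k\|^2$, with $c_0$ from Lemma 6. Apply that lemma with $a=0$ to the vector $w+q=\gamma d-\theta r$. Together with (3.5) and Young's inequality, it gives

$$V^0_{k+1}-V_k^0\le-\varepsilon_0(\|r\|^2+\|d\|^2)+c\|q\|^2$$

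for some $\varepsilon_0>0$.

Let $R_k=\|\xi^k\|^2+\|\zeta^k\|^2+D_k+D_k'$. By (3.4), (3.9), (3.11), (3.13) and Young's inequality,

$$R_{k+1}\le(1-\nu/2)R_k+c(\|r\|^2+\|d\|^2).\tag{3.17}$$

Define

$$V_k=\frac{U_k+\varepsilon_2V_k^0+\Gamma\|\tau^k\|^2+\varepsilon_3R_k}{\theta+\varepsilon_2}.$$

Choose $\varepsilon_2>0$ so small that the term $-\varepsilon_1\|q\|^2$ in Lemma 8 absorbs $c\varepsilon_2\|q\|^2$. Since $\|\tau^{k+1}\|^2-\|\tau^k\|^2\le-\nu\|\tau^k\|^2$, a large $\Gamma$ then absorbs the terms containing $\tau$, by Young's inequality. Finally choose $\varepsilon_3>0$ small and use (3.17).

*Case (b).* Now $\varphi$ is quadratic, and the eigenvalues of its Hessian lie in $[0,\ell]$. The concave function $N$ and the affine function $M$ are positive on this interval.

The right side of (3.5) equals $W-\frac12\langle q,e\rangle$ and splits over the eigenspaces. On the eigenspace of $a$ we have $q=ae$, so $(1+a)w=(\gamma-a)d-\theta r$ and

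$$W-\tfrac12\langle q,e\rangle=W_a-\tfrac a2(\|r+w\|^2-\|r\|^2).$$

By Lemma 6 we may take $R_k=0$, and $V_k$ equal to $E_k$ plus a quadratic form in $r^k$.

*Case (c).* By (3.5) and Lemma 1,

$$E_{k+1}-E_k\le\widehat W:=W-\frac{\|q\|^2}{2\ell}+\mu\Big\langle q,e-\frac q\ell\Big\rangle .$$

Since $q=\gamma d-\theta\bar r-(2-\theta)\dot r$, this is a quadratic form in $(\bar r,d,\dot r)$. On the subspaces $\dot r=0$ and $\bar r=0$ we have, respectively,

$$\begin{aligned}-2\theta\widehat W&=N(0)\|d\|^2-2\mu\theta\langle d,q\rangle+\Big(\frac{(1+2\mu)\theta}\ell-2\Big)\|q\|^2,\\-2(2-\theta)\widehat W&=M(0)\|d\|^2-2(2+\mu\kappa)\langle d,q\rangle+(1+2\mu)\Big(2+\frac{2-\theta}\ell\Big)\|q\|^2 .\end{aligned}$$

On each subspace $(d,q)$ are coordinates, and condition (c) says that both forms are positive definite. By Lemma 4 and (2.1), we may take $R_k=0$, and $V_k$ equal to $E_k$ plus a multiple of $\|r^k\|^2$.

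It remains to prove the second part of (3.16). In each case the construction and Lemma 1 give

$$|V_k-\varphi(y^k)|\le c(\|r^k\|^2+R_k).\tag{3.18}$$

With (3.4) and (3.17), this proves the upper bound.

For the lower bound, fix $k$ and replace the terms after index $k$ by

$$y^{j+1}=y^k,\qquad v^{j+1}+\nabla\varphi(v^{j+1})=v^j+p^j-\theta r^j\qquad(j\ge k).$$

The map $v\mapsto v+\nabla\varphi(v)$ is a bijection, so this defines an admissible sequence with the same $V_k$. For $j\ge k$, the vectors $b^j=r^j+p^j-\nabla\varphi(y^k)$ satisfy $b^{j+1}=b^j-\theta r^j$ and $\langle b^j,r^j\rangle\ge\|r^j\|^2$. Therefore

$$\|b^{j+1}\|^2\le\|b^j\|^2-\theta(2-\theta)\|r^j\|^2 .$$

So $r^j\to0$. Also $R_j\to0$, by (3.17) in case (a) and trivially otherwise. By (3.18), the non-increasing sequence $V_j$ tends to $\varphi(y^k)$. Hence $V_k\ge\varphi(y^k)$. □

From now on, let $F=\varphi+\delta_Q$.

**Theorem 1.** (Global convergence) Under Assumption 1, every sequence generated by Algorithm 1 has the following properties.

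(1) $\{\lambda^k\}$ is bounded, and

$$\sum_k\big(\|Ax^k-y^k\|^2+\|y^{k+1}-y^k\|^2+\|\lambda^{k+1}-\lambda^k\|^2\big)<\infty .$$

(2) $L_\beta(\omega^k)$, $d_C^2(x^k)$ and $f(y^k)$ converge to the same finite limit.

(3) Every cluster point of $\{y^k\}$ is critical for $F$, and every cluster point of $\{\omega^k\}$ is critical for $L_\beta$.

*Proof.* By Lemma 9 and $\varphi\ge0$, the sequence $V_k$ decreases to some $V_*\ge0$. Moreover $\sum T_k^2<\infty$ and $\varphi(y^k)\to V_*$. Lemma 1 and $\varphi\ge0$ imply $\|\nabla\varphi\|^2\le2\ell\varphi$, so $\{\nabla\varphi(y^k)\}$ is bounded. Now (1) and (2) follow from (3.2) and (3.4).

The optimality condition of the $y$-subproblem is $-n^{k+1}\in\partial\delta_Q(y^{k+1})$, where

$$n^{k+1}=p^k-sr^k+d^k+Gd^k/\beta.$$

Since $v^k-y^{k+1}=r^k-d^k$,

$$d(0,\partial F(y^{k+1}))\le\|\nabla\varphi(y^{k+1})-n^{k+1}\|\le cT_k.\tag{3.19}$$

Suppose $y^{k_j}\to y^*$. The graph of $\partial\delta_Q$ is closed, so $-\nabla\varphi(y^*)\in\partial\delta_Q(y^*)$. By (3.2), we also have $Ax^{k_j}\to y^*$, $\lambda^{k_j}\to\nabla f(y^*)$ and $\nabla d_C^2(x^{k_j})\to A^T\nabla f(y^*)$. This proves (3). □

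The next proof adapts the KL argument of [13] to the energy $V_k$.

**Theorem 2.** (Strong convergence) Let Assumption 1 hold. Suppose that $F$ has the KL property at its critical points, as it does when $C$ and $Q$ are semi-algebraic.

(1) Either $\|y^k\|\to\infty$, or $(Ax^k,y^k,\lambda^k)$ has finite length and converges to $(y^*,y^*,\nabla f(y^*))$ for a critical point $y^*$ of $F$.

(2) If $C$ or $Q$ is bounded, the second alternative holds.

(3) If the second alternative holds and $A$ is invertible, then $\omega^k$ converges to a critical point of $L_\beta$.

*Proof.* If $C$ and $Q$ are semi-algebraic, so is $F$, by the Tarski–Seidenberg theorem.

(1) Let $y^*$ be a cluster point of $\{y^k\}$. Then $F(y^*)=V_*$. Put $\Delta_k=V_k-V_*$. If some $\Delta_k$ vanishes, then $T_j=0$ for all $j\ge k$ and we are done.

Otherwise, take $\mathcal U$ and $\psi$ from Definition 1, and set $\Psi(t)=2\psi(t/2)+2\sqrt t$. Let $j$ be large and $y^{j+1}\in\mathcal U$. If $F(y^{j+1})-V_*\ge\Delta_{j+1}/2$, then the KL inequality and (3.19) give $cT_j\psi'(\Delta_{j+1}/2)\ge1$. If not, (3.16) gives $\Delta_{j+1}\le2cT_j^2$. In both cases,

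$$cT_j\Psi'(\Delta_{j+1})\ge1.\tag{3.20}$$

Concavity of $\Psi$ and (3.16) now give $T_{j+1}^2\le cT_j[\Psi(\Delta_{j+1})-\Psi(\Delta_{j+2})]$, and hence

$$2T_{j+1}\le T_j+c[\Psi(\Delta_{j+1})-\Psi(\Delta_{j+2})].$$

Thus, if $k$ is large and $y^{k+1},\dots,y^i\in\mathcal U$,

$$\|y^{i+1}-y^{k+1}\|\le\sum_{j=k+1}^iT_j\le T_k+c\Psi(\Delta_{k+1}).\tag{3.21}$$

Choose $k$ so that $\|y^{k+1}-y^*\|$ plus the right side is smaller than the radius of a ball about $y^*$ contained in $\mathcal U$. By induction, all later $y^i$ lie in $\mathcal U$. Therefore $\sum T_j<\infty$, and (3.2) and (3.4) complete the proof of (1).

(2) We have $y^k\in Q$ for $k\ge1$, and $\{f(y^k)\}$ is bounded. If $C$ is bounded, then $f$ is coercive. In either case $\{y^k\}$ is bounded.

(3) This follows from (1) and Theorem 1(3). □

**Remark 2.** The first alternative can occur. For $A=I$, $C=\mathbb R\times\{0\}$ and $Q=\{y:y_1y_2=1\}$, the function $F$ has no critical point, so $\|y^k\|\to\infty$. Invertibility is needed in (3): when $C=\mathbb R^n$, arbitrary vectors of $\ker A$ may be added to the $x^k$.

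## 4. Convergence rate analysis

The usual KL rates [16] hold under Assumption 1. For polyhedral data, boundedness is unnecessary. The piecewise argument used for this is in the spirit of [17].

**Theorem 3.** Let Assumption 1 hold.

(1) Suppose that $F$ has KL exponent $\chi\in[\frac12,1)$ at a cluster point of $\{y^k\}$. Then $(Ax^k,y^k,\lambda^k)$ converges R-linearly if $\chi=\frac12$, and with error $O(k^{-(1-\chi)/(2\chi-1)})$ if $\chi>\frac12$.

(2) If $C$ is a polyhedron and $Q$ is a finite union of polyhedra, then $(Ax^k,y^k,\lambda^k)$ converges R-linearly from every starting point.

*Proof.* (1) The proof of Theorem 2 gives convergence, and we may assume that all $\Delta_k$ are positive. For large $k$, (3.16), (3.19) and the KL inequality give $\Delta_{k+1}^\chi\le cT_k$. Hence

$$\Delta_{k+1}^{2\chi}\le c(\Delta_k-\Delta_{k+1}).\tag{4.1}$$

If $\chi=\frac12$, then $\Delta_k$ decays geometrically.

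If $\chi>\frac12$, then $\Delta_{k+1}^{1-2\chi}-\Delta_k^{1-2\chi}$ is bounded below by a positive constant. This follows from (4.1) and the mean value theorem when $\Delta_k\le2\Delta_{k+1}$, and from $\Delta_k\le\Delta_1$ otherwise. So $\Delta_k=O(k^{-1/(2\chi-1)})$.

Finally, (3.20) holds with $\Psi(t)=t^{1-\chi}$. Thus (3.21) and $\varepsilon T_k^2\le\Delta_k$ give $\sum_{j\ge k}T_j\le c\Delta_k^{1-\chi}$, which yields both rates.

(2) Write $Q=\bigcup_iQ_i$ with non-empty polyhedra $Q_i$. Let $b_i$ be the element of least $B$-norm in the polyhedron $Q_i-AC$. Then

$$\varphi_i:=\min_{Q_i}\varphi=\|b_i\|_B^2/\beta.$$

For $y\in Q_i$, the projection inequality gives $\|y-\Pi y-b_i\|_B^2\le\beta(\varphi(y)-\varphi_i)$. Apply Lemma 2 at the point $(y,\Pi y)$ to the system $y'\in Q_i$, $v'\in AC$, $y'-v'=b_i$. It gives $y'\in Q_i$ with

$$\varphi(y')=\varphi_i,\qquad\|y-y'\|\le c(\varphi(y)-\varphi_i)^{1/2}.$$

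Take $y=y^{k+1}$ and an index $i=i(k)$ with $y\in Q_i$. This point also solves the $y$-subproblem over $Q_i$, so $\langle n^{k+1},y'-y\rangle\ge0$. By convexity and (3.19),

$$\varphi(y)-\varphi_i\le\langle\nabla\varphi(y)-n^{k+1},y-y'\rangle\le cT_k(\varphi(y)-\varphi_i)^{1/2}.$$

Hence $0\le\varphi(y^{k+1})-\varphi_{i(k)}\le cT_k^2\to0$. There are finitely many values $\varphi_i$, so $\varphi_{i(k)}=V_*$ for large $k$. Then (3.16) gives $\Delta_{k+1}\le cT_k^2\le c(\Delta_k-\Delta_{k+1})$. Both $\Delta_k$ and $T_k$ therefore decay geometrically. □

Part (2) covers the unbounded sparsity sets $Q=\{y:\|y\|_0\le j\}$.

## 5. Examples and sharpness

Two-point sets were used for tightness examples in [10], and cycles on roots of unity were used for the heavy-ball method in [18]. We use both ideas.

Let $A$ be invertible and $G=\eta I$. Reversing the proof of Lemma 5 shows that a sequence $(y^k,v^k)$ comes from Algorithm 1, with $\lambda^k$ given by (3.2), provided that it satisfies the equality in (3.3) and

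$$y^{k+1}\text{ is a nearest point of }Q\text{ to }\ y^k-\frac{p^k-sr^k}{1+g}.\tag{5.1}$$

**Theorem 4.** (Sharpness) Fix $\gamma,s\in\mathbb R$, $\beta,\sigma>0$ and $\eta\ge0$. Suppose that

$$\theta\notin(0,2),\quad\text{or}\quad M(0)\le0,\quad\text{or}\quad M(\ell)\le0,\quad\text{or}\quad N(\ell)<0 .$$

Then there is a solvable problem (1.1) with $m=n\le3$, a diagonal matrix $A$ with smallest singular value $\sigma$, a subspace $C$ and a finite set $Q$, for which the following holds. Algorithm 1 with $G=\eta I$ generates a sequence satisfying

$$\inf_k\big(\|Ax^k-y^k\|+\|y^{k+1}-y^k\|\big)>0 .$$

If $0<\theta<2$, the sequence is periodic. In particular, for $0<\theta<2$ there is such a cycle for every $\beta<\beta^*$.

*Proof.* We work in $\mathbb R^j\times\mathbb R$ with $j\in\{1,2\}$. For $a\in(0,\ell]$, take

$$C=\{0\}\times\mathbb R,\qquad A=\operatorname{diag}\big(\sqrt{2/(\beta a)}\,I_j,\ \sigma\big).$$

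For $a=0$, take $C=\mathbb R^{j+1}$ and $A=\sigma I$. In both cases $\varphi(v',v'')=\frac a2\|v'\|^2$.

Let $Q=(Q_0\times\{0\})\cup\{(0,2)\}$, with $Q_0$ specified below. The point $(0,2)$ makes (1.1) solvable. In our sequences the last coordinate is zero, and the chosen point of $Q_0$ has norm at most one and non-negative inner product with the point being projected. So $(0,2)$ is never a nearest point, and we omit the last coordinate.

*Case 1: $\theta\notin(0,2)$.* Take $j=1$, $a=0$, $Q_0=\{0\}$, $y^k=0$ and $r^k=(1-\theta)^k$.

In the remaining cases $0<\theta<2$. Identify $\mathbb R^2$ with $\mathbb C$. For a root of unity $z\ne1$, put

$$y^k=z^k,\qquad r^k=\frac{(\gamma-a)(z-1)}{(1+a)(z-1)+\theta}\,z^k .$$

The equality in (3.3) holds. The point projected in (5.1) is $\Lambda z^k/(1+g)$, where

$$\Lambda=1+g-a+\frac{(a-s)(a-\gamma)(z-1)}{(1+a)(z-1)+\theta}.$$

*Case 2: $M(a)\le0$ for some $a\in\{0,\ell\}$.* Take $j=1$, $z=-1$ and $Q_0=\{-1,1\}$. Then $\Lambda=M(a)/(2-\theta+2a)\le0$, so (5.1) holds.

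*Case 3: $M(0)>0$, $M(\ell)>0$ and $N(\ell)<0$.* Now $h<\ell$, so $M(h)>0$. The identity

$$M(a)+N(a)=2(1+a)(1+g-a)$$

shows that $h<1+g$. For $a\in(h,\ell)$ close to $h$, we therefore have $1+g-a>0$ and

$$\varrho:=\frac{(a-s)(a-\gamma)}{\theta(1+g-a)}=\frac12-\frac{N(a)}{2\theta(1+g-a)}\in\Big(\frac12,\frac32\Big).$$

Fix such an $a$. Take $j=2$, $z=e^{2\pi i/l}$ and $Q_0=\{1,z,\dots,z^{l-1}\}$. As $l\to\infty$,

$$\arg\Lambda=\frac{2\pi\varrho}l+O(l^{-2}).$$

For large $l$ this argument lies in $(\pi/l,3\pi/l)$. Then $z^{k+1}$ is the unique nearest point in (5.1). □

Theorems 1 and 4 show that, for $0<\theta<2$, criterion (3.1) is exact up to the surface $N(\ell)=0$ when $C$ is affine. They also show that, for $\gamma,s\le1$, general convex sets have the same threshold as subspaces. The next example shows that the latter fact can fail when $s>1$.

**Example 1.** Let $A=I_3$, $G=0$, $\gamma=0.7$, $s=1.25$ and $\beta=2.2$. Then $\theta=1.95$, $\ell=10/11$, $M(0)=1.8$, $M(\ell)=3/110$ and $N(\ell)>0.3$. Thus (3.1) holds.

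In $\mathbb C\times\mathbb R$, with $t=0.57$, put

$$\begin{aligned}y^k&=\big(i^k,\ t(-1)^k\big),\\ r^k&=\big((0.1+0.2i)i^k,\ -0.8t(-1)^k\big),\\ p^k&=\big((0.5025+0.0925i)i^k,\ 0.72t(-1)^k\big).\end{aligned}$$

These sequences satisfy the equality in (3.3) exactly. Let $Q=\{y^0,y^1,y^2,y^3\}$, and let $C$ be the convex hull of the four points

$$\hat v^k=y^k+r^k-p^k/\ell=\big((0.54725+0.09825i)i^k,\ -0.592t(-1)^k\big).$$

We have

$$\langle p^k,\hat v^k-\hat v^{k+j}\rangle=\operatorname{Re}\big[(0.28408125-0.00125i)(1-i^j)\big]-0.42624\,t^2\big(1-(-1)^j\big),$$

which is positive for $j=1,2,3$. Hence $\hat v^k$ is the projection of $v^k=y^k+r^k$ onto $C$, and $p^k=\nabla\varphi(v^k)$.

The point projected in (5.1) is $\big((0.6225+0.1575i)i^k,\,-0.72t(-1)^k\big)$. Its inner products with $y^k,y^{k+1},y^{k+2},y^{k+3}$ are

$$0.388572,\qquad0.391428,\qquad-0.856428,\qquad0.076428 .$$

All points of $Q$ have the same norm, so (5.1) holds. Algorithm 1 therefore has a cycle of period four.

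**Example 2.** The rank assumption cannot be dropped for any $\gamma$, $s$, $\beta$ and $G=\eta I$. Take $Ax=(x,0)$, $C=\mathbb R$ and $Q=\{(0,1),(0,-1),(2,0)\}$. This problem is solvable. Start from $x^0=0$, $y^0=(0,1)$ and $\lambda^0=0$. By induction, all first coordinates remain zero and $(2,0)$ is never selected. Thus $\|Ax^k-y^k\|=1$ for all $k$.

**Remark 3.** The dependence on the smallest singular value is essential. Take $A=\operatorname{diag}(1,\frac14)$, $C=\{0\}$, $Q=\{(0,\pm1)\}$, $\gamma=0$, $s=1$, $\beta=8$ and $G=I$. These data satisfy Assumption 1 of [4].

In the second coordinate $a=4$ and $M(4)=-15/8$. The construction in Case 2 gives a cycle with $\|Ax^k-y^k\|=8/9$, whose cluster points are not critical. So Theorem 1 of [4] needs an additional hypothesis on $A$. The estimates (3.6) and (3.12) of that paper treat $A$ as a multiple of an orthogonal matrix.

## 6. Conclusions

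For $A$ of full row rank and step sizes $\gamma,s\le1$ with $0<\gamma+s<2$, formula (1.3) is the exact worst-case penalty threshold of PSRADMM. For affine $C$, the conditions $0<\gamma+s<2$ and (3.1) describe the parameter region for arbitrary step sizes, up to the surface $N(\ell)=0$. These results do not assume bounded iterates. As in [4], the limits are critical points and need not solve (1.1).

Two questions remain open here. We have not decided the boundary case $\beta=\beta^*$ in general. For general convex $C$ with a step size above one, we have the sufficient condition (c) and the necessary conditions of Theorem 4, and Example 1 shows that the exact region is strictly smaller than the one for affine sets.
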